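\documentclass[draftclsnofoot,onecolumn,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[sort]{cite}
\usepackage{hyperref}
\hypersetup{breaklinks=true,colorlinks=true,linkcolor=blue,citecolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{{\mathbb E}}
\newcommand{\X}{{\mathcal X}}

\allowdisplaybreaks

\title{Finite-Time Analysis of Minimax Q-Learning:\\ Exponential Moment Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of Lee's finite-time error bound for minimax Q-learning in two-player zero-sum Markov games. Once the iterates are seen to be bounded, the proof is a single induction on the exponential moments of the individual entries of the error. It needs no comparison system, auxiliary noise sequence, martingale estimate, or smoothed Lyapunov function. The original bound is recovered for every step-size in $(0,1)$ and at every iteration. In fact, the induction gives a stronger bound in the maximum norm, whose constant error term does not depend on the sampling distribution and is logarithmic in the size of the game.
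\end{abstract}

\section{Introduction}

Q-learning~\cite{watkins} is a reinforcement learning algorithm that estimates an optimal Q-function from sampled transitions, one entry at a time. Littman's minimax Q-learning~\cite{littman} carries the same update over to two-player zero-sum Markov games~\cite{shapley}, and its asymptotic convergence was proved in~\cite{littman-szepesvari}. Lee~\cite{lee} gave a finite-time analysis for a constant step-size $\alpha$ and i.i.d.\ observations. Its main result, \cite[Theorem~4]{lee}, bounds the expected error by a term of order $\sqrt{\alpha}$ plus terms that decay exponentially. The argument encloses the iterates between two switching systems, compares each of these with a stochastic linear system, and then analyzes an autocorrelation recursion and two error systems.

Our goal is to prove this theorem directly. In conditional mean, each entry of the error obeys the same inequality as in damped value iteration. The obstacle is that bounds on the means of the entries do not control the mean of their maximum, so the deterministic induction does not close. Bounds on the \emph{exponential} moments of the entries do control the exponential moment of their maximum. With this change, the deterministic induction goes through.

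\paragraph{Contributions}
\begin{enumerate}
\item We prove \cite[Theorem~4]{lee} under its original assumptions and with its original constants (Theorem~\ref{thm:lee}). The core of the argument consists of Propositions~\ref{prop:one-step} and~\ref{prop:induction}, which rest on the inequality $e^u\le 1+u+u^2$ for $|u|\le 1$ and on H\"older's inequality. No result of~\cite{lee} is used.

\item For a game with $n$ state-action triples and discount factor $\gamma$, the same argument gives the constant error $2\sqrt{\alpha}\,(1+\ln(2n))/(1-\gamma)^2$ in the maximum norm (Theorem~\ref{thm:main}). The most slowly decaying term in the bound of~\cite{lee} turns out to be unnecessary.
\end{enumerate}

\paragraph{Related works}
Two general methods for contractive stochastic approximation can also be applied to minimax Q-learning. The first replaces the squared maximum norm by a generalized Moreau envelope~\cite{chen-lyapunov,chen-survey}. It requires the smoothness and approximation properties of the envelope, a choice of the smoothing parameter, and a sufficiently small step-size.

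The second method isolates a weighted sum of past noises, as in~\cite{wainwright,qu} and in the reference filters of~\cite{lee-sign}. The simplest form of it that we know is the noise averaging of Bravo and Cominetti~\cite{bravo}, which Chandak~\cite{chandak} developed into an elementary analysis for contractions. Even for bounded noise, this route has several stages. One splits the update into a mean operator and a martingale difference, and introduces two further random sequences: the averaged noise, and the iterate minus the averaged noise. The former is bounded by a martingale estimate and the latter by a pathwise recursion, and the two bounds are then combined. The proof below replaces these stages by one induction on the error itself. It also treats each entry at its own update frequency, and thereby avoids the inverse of the smallest frequency that a single global contraction factor brings into the constant error. In return, it is specific to the maximum norm and to bounded increments, whereas~\cite{chen-survey,chandak} allow arbitrary norms and unbounded iterates.

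The ingredients of our proof are classical. Drift analysis through exponential moments goes back at least to Hajek~\cite{hajek}. Second-order expansions of entrywise exponentials are used for randomized load balancing by Peres, Talwar, and Wieder~\cite{peres}. Bounding a maximum by a sum of exponentials is a textbook device~\cite[Section~2.5]{boucheron}. In stochastic approximation, the closest use of exponential moments known to us is by Chen, Maguluri, and Zubeldia~\cite{chen-concentration}, who bound the moment generating function of a Moreau envelope. What we add is that the entrywise exponential moments satisfy a closed recursion on their own. We have not seen this observation elsewhere.

Finally, for single-agent Q-learning, a constant error that is free of the update frequencies was obtained in~\cite{li-async}, and a sharper dependence on $1-\gamma$ was obtained in~\cite{li-minimax,peng}. Those analyses are considerably longer and cover Markovian observations. We do not claim to improve their rates.

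\section{Preliminaries and problem formulation}

\subsection{Notation and elementary inequalities}
The maximum norm and the Euclidean norm are written $\|\cdot\|_\infty$ and $\|\cdot\|_2$, and ${\bf 1}\{\cdot\}$ is the indicator of an event. We use $1+t\le e^t$ for $t\in{\mathbb R}$, and
\begin{align}
e^u\le 1+u+u^2,\qquad |u|\le 1,\label{eq:exp}
\end{align}
which holds because $\sum_{j\ge 2}1/j!=e-2<1$. We also use H\"older's inequality in the following form: for bounded positive random variables $U$ and $W$,
\begin{align}
\E[U^\kappa W^\lambda]\le \E[U]^\kappa\,\E[W]^\lambda,\qquad \kappa,\lambda\ge 0,\quad \kappa+\lambda\le 1.\label{eq:holder}
\end{align}
This is the usual inequality for three factors, the third being the constant $1$ with exponent $1-\kappa-\lambda$.

\subsection{Two-player zero-sum Markov game}
As in~\cite{lee}, we consider an alternating game with a finite state-space ${\cal S}$, finite action-spaces ${\cal A}$ and ${\cal B}$, and a discount factor $\gamma\in[0,1)$. Put
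\[
\X:={\cal S}\times{\cal A}\times{\cal B},\qquad n:=|\X|,
\]
and write $i=(s,a,b)$ for an element of $\X$. At state $s$, the user chooses $a$, and the adversary replies with $b$. The game then moves to $s'$ with probability $P(s'|i)$ and pays the reward $r(i,s')$. The user maximizes the expected discounted sum of the rewards, and the adversary minimizes it. For $Q\in{\mathbb R}^\X$, define
\[
V_Q(s):=\max_{a\in{\cal A}}\min_{b\in{\cal B}}Q(s,a,b),\qquad
(FQ)(i):=\sum_{s'\in{\cal S}}P(s'|i)\{r(i,s')+\gamma V_Q(s')\}.
\]
The optimal Q-function $Q^*$ is the solution of the Bellman equation $Q^*=FQ^*$~\cite{shapley,littman}. This equation is the only fact about the game that we need.

\section{Convergence of Q-value iteration}

We first recall the standard contraction property, which goes back to~\cite{shapley}.
\begin{lemma}\label{lem:contraction}
For any $Q,Q'\in{\mathbb R}^\X$, we have $\|FQ-FQ'\|_\infty\le\gamma\|Q-Q'\|_\infty$.
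\end{lemma}
\begin{proof}
Taking $\max_a\min_b$ on both sides of $Q(s,a,b)\le Q'(s,a,b)+\|Q-Q'\|_\infty$, and then exchanging $Q$ and $Q'$, gives $|V_Q(s)-V_{Q'}(s)|\le\|Q-Q'\|_\infty$. Each entry of $FQ-FQ'$ is $\gamma$ times an average of such differences.
\end{proof}

In particular, Q-value iteration satisfies $\|F^kQ-Q^*\|_\infty\le\gamma^k\|Q-Q^*\|_\infty$. The model for our proof is its damped version, in which the entry $Q(i)$ is replaced by $(1-\theta)Q(i)+\theta(FQ)(i)$ for some $\theta\in(0,1)$. If all entries of the error are at most $c$ in absolute value, then the new error at $i$ is at most $(1-\theta)c+\gamma\theta c$. The same expression will appear in an exponent in Proposition~\ref{prop:induction}.

\section{Minimax Q-learning}

\begin{algorithm}[t]
\caption{Minimax Q-learning}\label{algo}
\begin{algorithmic}[1]
\State Choose $Q_0\in{\mathbb R}^\X$.
\For{$k=0,1,\ldots$}
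\State Draw $i_k=(s_k,a_k,b_k)\sim d$ and $s_k'\sim P(\cdot|i_k)$.
\State Compute the TD-error $\delta_k=r(i_k,s_k')+\gamma V_{Q_k}(s_k')-Q_k(i_k)$.
\State Set $Q_{k+1}(i)=Q_k(i)+\alpha\delta_k{\bf 1}\{i_k=i\}$ for all $i\in\X$.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{algo} is the algorithm analyzed in~\cite{lee}. The samples $(i_k,s_k')$ are i.i.d.\ and independent of $Q_0$, which may be random. In~\cite{lee}, the sampling distribution is $d(s,a,b)=p(s)\beta(a|s)\phi(b|s)$ for a state distribution $p$ and behavior policies $\beta$ and $\phi$. This product form plays no role here. The four assumptions of~\cite{lee} are in force for the rest of the paper.

\begin{assumption}
Every $i\in\X$ has $d(i)>0$.
\end{assumption}
\begin{assumption}
The step-size $\alpha$ is fixed, and $0<\alpha<1$.
\end{assumption}
\begin{assumption}
Every reward satisfies $|r(i,s')|\le 1$.
\end{assumption}
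\begin{assumption}
The algorithm starts from $\|Q_0\|_\infty\le 1$.
\end{assumption}

\begin{definition}
The extreme sampling frequencies and the decay rate are
\[
d_{\min}:=\min_{i\in\X}d(i),\qquad d_{\max}:=\max_{i\in\X}d(i),\qquad \rho:=1-\alpha d_{\min}(1-\gamma)\in(0,1).
\]
\end{definition}

The boundedness of the iterates is well known~\cite{gosavi,lee}, and we include its proof.
\begin{lemma}\label{lem:bounded}
Let $H:=1/(1-\gamma)$. Then $\|Q^*\|_\infty\le H$, and for all $k\ge0$, we have $\|Q_k\|_\infty\le H$ and $|\delta_k|\le 2H$.
\end{lemma}
\begin{proof}
The Bellman equation gives $\|Q^*\|_\infty\le 1+\gamma\|Q^*\|_\infty$, which is the first claim. If $\|Q_k\|_\infty\le H$, as is the case for $k=0$, then $|r(i_k,s_k')+\gamma V_{Q_k}(s_k')|\le 1+\gamma H=H$. Hence $|\delta_k|\le 2H$, and the updated entry is a convex combination of two numbers in $[-H,H]$, so that $\|Q_{k+1}\|_\infty\le H$.
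\end{proof}

\section{Finite-time analysis of minimax Q-learning}

We measure the error in units of $\varepsilon$, where
\[
\varepsilon:=\frac{2\sqrt{\alpha}}{1-\gamma},\qquad x_k:=\frac{Q_k-Q^*}{\varepsilon}.
\]
In these units, Lemma~\ref{lem:bounded} gives
\begin{align}
\|x_0\|_\infty\le\frac{1}{\sqrt{\alpha}},\qquad \frac{\alpha|\delta_k|}{\varepsilon}\le\sqrt{\alpha}.\label{eq:scaled}
\end{align}

\subsection{Exponential moments of the error}

The entry $i$ moves only when it is sampled. Therefore, both the mean and the second moment of its increment carry the factor $d(i)$, as the first proposition records.

\begin{proposition}\label{prop:one-step}
Let $i\in\X$, $\sigma\in\{-1,1\}$, and $\theta:=\alpha d(i)\in(0,1)$. For all $k\ge 0$,
\[
\E\big[e^{\sigma x_{k+1}(i)}\,\big|\,Q_k\big]\le\exp\big(\theta+(1-\theta)\sigma x_k(i)+\gamma\theta\|x_k\|_\infty\big).
\]
\end{proposition}
\begin{proof}
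Let $u:=\sigma x_{k+1}(i)-\sigma x_k(i)=\sigma\alpha\delta_k{\bf 1}\{i_k=i\}/\varepsilon$. By~\eqref{eq:scaled}, $|u|\le\sqrt{\alpha}\,{\bf 1}\{i_k=i\}\le 1$. Since $(i_k,s_k')$ is independent of $Q_k$, we have $\E[u^2|Q_k]\le\theta$ and
\begin{align*}
\E[u|Q_k]=\frac{\theta\sigma}{\varepsilon}(FQ_k-Q_k)(i)
=\frac{\theta\sigma}{\varepsilon}(FQ_k-FQ^*)(i)-\theta\sigma x_k(i)
\le\gamma\theta\|x_k\|_\infty-\theta\sigma x_k(i),
\end{align*}
where the second equality uses $Q^*=FQ^*$, and the inequality is Lemma~\ref{lem:contraction}. Now~\eqref{eq:exp} and $1+t\le e^t$ give
\[
\E[e^u|Q_k]\le\exp\big(\theta+\gamma\theta\|x_k\|_\infty-\theta\sigma x_k(i)\big).
\]
Multiplying by $e^{\sigma x_k(i)}$ proves the claim.
\end{proof}

We can now run the induction of damped value iteration.

\begin{proposition}\label{prop:induction}
Define
\[
c_k:=\frac{\rho^k}{\sqrt{\alpha}}+\frac{1+\gamma\ln(2n)}{1-\gamma}.
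\]
For all $k\ge0$,
\begin{align}
\E\big[e^{\sigma x_k(i)}\big]&\le e^{c_k}\qquad\text{for all } i\in\X,\ \sigma\in\{-1,1\},\label{eq:entry}\\
\E\big[e^{\|x_k\|_\infty}\big]&\le e^{c_k+\ln(2n)}.\label{eq:max}
\end{align}
\end{proposition}
\begin{proof}
For each $k$, \eqref{eq:entry} implies~\eqref{eq:max}, because $e^{\|x_k\|_\infty}$ is at most the sum of the $2n$ numbers $e^{\sigma x_k(i)}$. For $k=0$, \eqref{eq:entry} follows from~\eqref{eq:scaled}. Assume that~\eqref{eq:entry}, and hence~\eqref{eq:max}, holds at time $k$. For any $i$ and $\sigma$, with $\theta=\alpha d(i)$,
\begin{align*}
\E\big[e^{\sigma x_{k+1}(i)}\big]
&\le e^{\theta}\,\E\Big[\big(e^{\sigma x_k(i)}\big)^{1-\theta}\big(e^{\|x_k\|_\infty}\big)^{\gamma\theta}\Big]\\
&\le\exp\big(\theta+(1-\theta)c_k+\gamma\theta(c_k+\ln(2n))\big)\\
&=\exp\big(c_k-\theta(1-\gamma)\rho^k/\sqrt{\alpha}\big)\\
&\le e^{c_{k+1}},
\end{align*}
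where the first line is Proposition~\ref{prop:one-step}, the second uses~\eqref{eq:holder} and the induction hypothesis, the third is the definition of $c_k$, and the last uses $\theta(1-\gamma)\ge 1-\rho$.
\end{proof}

\subsection{Error bounds}

It remains to undo the scaling.

\begin{theorem}\label{thm:main}
For all $k\ge0$, the iterates of Algorithm~\ref{algo} satisfy
\begin{align}
\E[\|Q_k-Q^*\|_\infty]\le\frac{2(1+\ln(2n))\sqrt{\alpha}}{(1-\gamma)^2}+\frac{2}{1-\gamma}\rho^k.\label{eq:main}
\end{align}
\end{theorem}
\begin{proof}
By Jensen's inequality and~\eqref{eq:max},
\[
\E[\|x_k\|_\infty]\le c_k+\ln(2n)=\frac{1+\ln(2n)}{1-\gamma}+\frac{\rho^k}{\sqrt{\alpha}}.
\]
Multiplying by $\varepsilon$ gives~\eqref{eq:main}.
\end{proof}

The main theorem of~\cite{lee} is a weakening of this bound.

\begin{theorem}[{\cite[Theorem~4]{lee}}]\label{thm:lee}
For all $k\ge0$, with $n=|{\cal S}\times{\cal A}\times{\cal B}|$,
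\begin{align}
\E[\|Q_k-Q^*\|_2]\le\frac{27d_{\max}n\,\alpha^{1/2}}{d_{\min}^{3/2}(1-\gamma)^{5/2}}
+\frac{6n^{3/2}}{1-\gamma}\rho^k
+\frac{24\gamma d_{\max}n^{2/3}}{1-\gamma}\,\frac{3}{d_{\min}(1-\gamma)}\,\rho^{k/2-1}.\label{eq:lee}
\end{align}
\end{theorem}
\begin{proof}
Since $nd_{\min}\le1$, we have $\sqrt{n}\le d_{\min}^{-1/2}\le d_{\max}d_{\min}^{-3/2}$. Moreover, $1+\ln(2n)\le 2n$ and $\|\cdot\|_2\le\sqrt{n}\,\|\cdot\|_\infty$. Hence~\eqref{eq:main} gives
\[
\E[\|Q_k-Q^*\|_2]\le\frac{4d_{\max}n\,\alpha^{1/2}}{d_{\min}^{3/2}(1-\gamma)^{2}}+\frac{2n^{1/2}}{1-\gamma}\rho^k.
\]
These two terms are at most the first two terms of~\eqref{eq:lee}, and the third term of~\eqref{eq:lee} is nonnegative.
\end{proof}

We have stated~\eqref{eq:lee} as it is printed in~\cite{lee}. The derivation there suggests that the maximum norm may have been intended on the left, and the exponent $3/2$ in place of $2/3$ on the right. Either change weakens the statement, so these readings are covered as well.

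Two further conclusions need no new argument. First, Markov's inequality applied to~\eqref{eq:max} shows that, for each $k\ge 0$ and $t\ge0$, the error $\|Q_k-Q^*\|_\infty$ exceeds the right-hand side of~\eqref{eq:main} by more than $\varepsilon t$ with probability at most $e^{-t}$. Second, the proofs use only three properties of the map $Q\mapsto V_Q(s)$: it is monotone, it commutes with the addition of constants, and it vanishes at $Q=0$. The value $\max_{\pi}\min_b\sum_a\pi(a)Q(s,a,b)$, with $\pi$ ranging over the distributions on ${\cal A}$, has the same properties. Both theorems therefore also hold for the original update of~\cite{littman} in simultaneous games, under the same sampling model.

\section*{Conclusion}
We have derived the finite-time bound of~\cite{lee} for minimax Q-learning, in a stronger form, from one induction on the exponential moments of the entries of the error. The induction is that of damped value iteration, with one additional term for the second moment of the increment and one for passing from the entries to their maximum. Both terms are proportional to the frequency with which the entry is updated, and so is the gain from contraction. This is why the sampling distribution enters the bound only through the decay rate.

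\begin{thebibliography}{99}

\bibitem{watkins}
C.~J. C.~H. Watkins and P.~Dayan, ``Q-learning,'' \emph{Machine Learning}, vol.~8, pp. 279--292, 1992.

\bibitem{littman}
M.~L. Littman, ``Markov games as a framework for multi-agent reinforcement learning,'' in \emph{Proc. International Conference on Machine Learning}, 1994, pp. 157--163.

\bibitem{shapley}
L.~S. Shapley, ``Stochastic games,'' \emph{Proceedings of the National Academy of Sciences}, vol.~39, no.~10, pp. 1095--1100, 1953.

\bibitem{littman-szepesvari}
M.~L. Littman and C.~Szepesv\'ari, ``A generalized reinforcement-learning model: Convergence and applications,'' in \emph{Proc. International Conference on Machine Learning}, 1996, pp. 310--318.

\bibitem{lee}
D.~Lee, ``Finite-time analysis of minimax Q-learning for two-player zero-sum Markov games: Switching system approach,'' arXiv:2306.05700, June 2023.

\bibitem{chen-lyapunov}
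Z.~Chen, S.~T. Maguluri, S.~Shakkottai, and K.~Shanmugam, ``A Lyapunov theory for finite-sample guarantees of asynchronous Q-learning and TD-learning variants,'' arXiv:2102.01567, 2021.

\bibitem{chen-survey}
Z.~Chen and S.~T. Maguluri, ``Non-asymptotic convergence of stochastic iterative algorithms: A Lyapunov framework,'' arXiv:2605.31309, 2026.

\bibitem{wainwright}
M.~J. Wainwright, ``Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning,'' arXiv:1905.06265, 2019.

\bibitem{qu}
G.~Qu and A.~Wierman, ``Finite-time analysis of asynchronous stochastic approximation and Q-learning,'' arXiv:2002.00260, 2020.

\bibitem{lee-sign}
D.~Lee, ``Sign-separated asymmetric finite-time error analysis of Q-learning,'' arXiv:2605.16103, 2026.

\bibitem{bravo}
M.~Bravo and R.~Cominetti, ``Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds,'' \emph{SIAM Journal on Control and Optimization}, vol.~62, no.~1, pp. 191--219, 2024.

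\bibitem{chandak}
S.~Chandak, ``Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach,'' arXiv:2607.17595, 2026.

\bibitem{hajek}
B.~Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Advances in Applied Probability}, vol.~14, no.~3, pp. 502--525, 1982.

\bibitem{peres}
Y.~Peres, K.~Talwar, and U.~Wieder, ``Graphical balanced allocations and the $(1+\beta)$-choice process,'' \emph{Random Structures \& Algorithms}, vol.~47, no.~4, pp. 760--775, 2015.

\bibitem{boucheron}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{chen-concentration}
Z.~Chen, S.~T. Maguluri, and M.~Zubeldia, ``Concentration of contractive stochastic approximation: Additive and multiplicative noise,'' arXiv:2303.15740, 2023.

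\bibitem{li-async}
G.~Li, Y.~Wei, Y.~Chi, Y.~Gu, and Y.~Chen, ``Sample complexity of asynchronous Q-learning: Sharper analysis and variance reduction,'' arXiv:2006.03041, 2020.

\bibitem{li-minimax}
G.~Li, C.~Cai, Y.~Chen, Y.~Wei, and Y.~Chi, ``Is Q-learning minimax optimal? A tight sample complexity analysis,'' \emph{Operations Research}, vol.~72, no.~1, pp. 222--236, 2024.

\bibitem{peng}
Y.~Peng, ``Hitting-time bounds for asynchronous Q-learning,'' arXiv:2610.13901, 2026.

\bibitem{gosavi}
A.~Gosavi, ``Boundedness of iterates in Q-learning,'' \emph{Systems \& Control Letters}, vol.~55, no.~4, pp. 347--349, 2006.

\end{thebibliography}

\end{document}
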